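Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON INDEPENDENT PROBABILITY CONSTRAINTS AND THE SHARP EXPONENT IN CHOW'S THEOREM

The probabilities in a stochastic program are seldom known or met exactly, so one needs to know how far a nearly admissible decision rule can be from an admissible one. Ioffe and Yudin ([1]) solved a nonconvex problem with two probability constraints by means of seven fixed pairs of multipliers, and found that nearly admissible sequences do not lower its value. With $n$ constraints the multipliers can be as large as $n^{(1/2-o(1))n}$, and the error bounds of linear programming ([2]) deteriorate accordingly.

In the present paper the set of decisions is finite, and the random constraint sets are independent and nondegenerate. We prove an error bound in which $n$ enters only through the a priori imbalance between the decisions, and not at all when they are balanced. Its exponent is exact for two decisions and constraints given by fair coins. That case concerns threshold functions under the uniform distribution on the cube. For them we determine the asymptotic exponent in the quantitative form of Chow's theorem and in approximation with integer weights, closing the gap left in ([3]). The proofs rest on an inverse Littlewood–Offord theorem with no restriction on how small the concentration probability may be.

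**1°.** Let $(\Omega,F,P)$ be a nonatomic probability space, so that randomization is available. Let $X$ be a set of $q\ge2$ decisions, and let $G_0(\omega),\dots,G_n(\omega)$ be random subsets of $X$. Denote by $\varphi_i(a)$ the indicator of the event $a\in G_i(\omega)$, and put $\varphi=(\varphi_1,\dots,\varphi_n)$. Expectation is denoted by $\mathrm M$ and the Euclidean norm by $\|\cdot\|$.

We assume that:

a) $G_1,\dots,G_n$ are independent;

b) for some $\beta<1$, all $i\ge1$ and all $a\ne b$, the difference $\varphi_i(a)-\varphi_i(b)$ takes no value with probability greater than $\beta$.

Nothing is assumed about $G_0$. A *rule* is a measurable map $x:\Omega\to X$.

**Problem.** Minimize $P\{x(\omega)\in G_0(\omega)\}$ under the conditions

$$P\{x(\omega)\in G_i(\omega)\}\ge\alpha_i,\qquad i=1,\dots,n.\tag{1}$$

This is Problem II of ([1]) with $n$ constraints and finite $X$. Rules satisfying (1) are called admissible. We suppose that one exists, but require no strict feasibility. Let $S(\alpha)$ be the minimum, and put

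$$\delta(x)=\Big[\sum_{i=1}^n\big(\alpha_i-P\{x\in G_i\}\big)_+^2\Big]^{1/2},\qquad \mu=\max_{a,b}\|\mathrm M\varphi(a)-\mathrm M\varphi(b)\|.$$

Always $\mu\le\sqrt n$, and $\mu=0$ if the probabilities $P\{a\in G_i\}$ do not depend on $a$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\beta$. For real $k\ge3$ and a sufficiently large $C$, put

$$\Lambda(k)=k^{k/2}(\ln k)^{Ck}.$$

**Theorem 1.** *Under assumptions a), b), for every rule $x$ there is an admissible rule $x'$ such that, for all $k\ge3$,*

$$P\{x'\ne x\}\le q^2\beta^k+(1+\mu)\Lambda(k)\,\delta(x).\tag{2}$$

In particular, fix $q$, $\beta$ and a bound on $\mu$, and let $\delta(x)\le\delta\to0$. A suitable choice of $k$ gives, uniformly in $n$,

$$P\{x'\ne x\}\le\beta^{(2-o(1))\ln(1/\delta)/\ln\ln(1/\delta)}.\tag{3}$$

Introduce the function

$$\Psi(\lambda)=\lambda\cdot\alpha-\mathrm M\max_{a\in X}\,[\lambda\cdot\varphi(a)-\varphi_0(a)],\qquad\lambda\ge0.$$

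The seven numbers in Theorem 1 of ([1]) are values of this function.

**Corollary 1.** *Under assumptions a), b), the maximum of $\Psi$ over $\lambda\ge0$, $\|\lambda\|\le(1+\mu)\Lambda(k)$, lies between $S(\alpha)-q^2\beta^k$ and $S(\alpha)$.*

**Corollary 2.** *Suppose that a), b) and the definition of $\mu$ include the index $i=0$. Then $x'$ in (2) can be chosen optimal, provided $(P\{x\in G_0\}-S(\alpha))_+$ is added to $\delta(x)$.*

**Theorem 2.** *Let $X=\{-1,1\}$ and $G_i=\{y_i\}$, where $y_1,\dots,y_n$ are independent uniform signs, so that $\beta=1/2$ and $\mu=0$. There are consistent levels $\alpha_i$ and a rule $x$ with $\delta(x)\le n^{-(1/2-o(1))n}$ that differs from every admissible rule with probability $2^{-n}$. For a suitable $G_0$, the inequality $\Psi(\lambda)\ge S(\alpha)-2^{-n-1}$ forces $\|\lambda\|\ge n^{(1/2-o(1))n}$.*

Thus, for $\beta=1/2$, neither the constant $1/2$ in the exponent of $\Lambda$ nor the constant $2$ in (3) can be improved.

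**2°.** Consider the model of Theorem 2 more closely. A *threshold function* on $\{-1,1\}^n$ has the form $f(y)=\operatorname{sign}(w_0+w\cdot y)$, with value $1$ when the argument vanishes. For $g:\{-1,1\}^n\to[-1,1]$ and uniform $y$, the *Chow parameters* are

$$\chi(g)=(\mathrm Mg,\ \mathrm Mgy_1,\dots,\mathrm Mgy_n).$$

Chow ([4]) proved that a threshold function is determined by these parameters. Introduce two quantities.

- $D(\varepsilon)$ is the infimum of $\|\chi(f)-\chi(g)\|$ over all $n$, all threshold functions $f$, and all $g$ as above with $\mathrm M|f-g|\ge\varepsilon$.
- $W(n,\varepsilon)$ is the least $W$ such that every threshold function of $n$ variables agrees, with probability at least $1-\varepsilon$, with one whose coefficients are integers of absolute value at most $W$.

Goldberg ([5]) gave a quantitative form of Chow's theorem depending on $n$. The first bounds for $1/D(\varepsilon)$ and $W(n,\varepsilon)/\sqrt n$ that depend on $\varepsilon$ alone were exponential in a power of $1/\varepsilon$ ([6, 7]). De, Diakonikolas, Feldman and Servedio ([3]) reduced both to $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$, and these are the best earlier bounds known to us. In the other direction, Håstad's example ([8]) gives lower bounds $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$ for $1/D$ and $W$; see ([3, 7]). For recent work on the related problem of learning from labelled examples, see ([9]).

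**Theorem 3.** *As $\varepsilon\to0$,*

$$D(\varepsilon)=\varepsilon^{(1/2+o(1))\log_2\log_2(1/\varepsilon)},$$

*and, uniformly in $n\ge\log_2(1/\varepsilon)$,*

$$W(n,\varepsilon)=\sqrt n\,(1/\varepsilon)^{(1/2+o(1))\log_2\log_2(1/\varepsilon)}.$$

*The upper bound for $W$ holds for every $n$, and even for the Euclidean norm of the coefficients.*

The randomized algorithm of ([3]) takes a vector within $\delta$ of $\chi(f)$. In time $\widetilde O(n^2)\delta^{-O(1)}$ it finds an affine function whose truncation $g$ to $[-1,1]$ satisfies $\|\chi(f)-\chi(g)\|=O(\delta)$. By Theorem 3, taking the sign of this function recovers $f$ from $\chi(f)$, up to error $\varepsilon$, in time $\widetilde O(n^2)(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$.

**3°.** We turn to the inverse theorem. A subspace $E\subset R^n$ is *rational* if it is spanned by integer vectors, and its *height* is $H(E)=\det(E\cap Z^n)$. Here the determinant of a lattice is its covolume in its own span, and the zero lattice has determinant $1$. Orthogonal projection onto $E$ is denoted by $\Pi_E$.

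**Theorem 4.** *Let $\xi_1,\dots,\xi_n$ be independent, take values in $\{-1,0,1\}$, and take no value with probability greater than $\beta<1$. Let $k\ge3$ and $w\in R^n$, and suppose that $P\{|w\cdot\xi|\le1\}\ge\beta^k$. Then there is a rational subspace $E$ with*

$$\dim E\le k+\frac{Ck}{\ln k},\qquad H(E)\le(\ln k)^{Ck},\qquad \operatorname{dist}(w,E)\le(\ln k)^{Ck}.$$

The inverse theorems of Tao and Vu ([10]) and of Nguyen and Vu ([11]) place most coordinates of $w$ in or near a generalized arithmetic progression when the probability is at least $n^{-O(1)}$. Here $k$ and $n$ are unrelated, and no coordinate is discarded. Our proof begins with the Fourier method of Halász ([12]) and a greedy selection in the spirit of ([10]). It uses the following known facts.

Put $\rho(A)=\sum_{v\in A}e^{-\pi\|v\|^2}$. For a lattice $L$ with dual $L^*$, Poisson summation gives

$$\rho(L)=\rho(L^*)/\det L,\qquad \rho(L+v)\le\rho(L).\tag{4}$$

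The *reverse Minkowski theorem* of Regev and Stephens-Davidowitz ([13]) states that if $L$ has rank at most $m$ and all its sublattices have determinant at least $1$, then

$$\rho(tL)\le3/2\quad\text{for }t=10(\log_2m+2).\tag{5}$$

By *Sudakov's inequality* (see [14]), the image of the unit ball under a matrix with columns $b_i$ can be covered by at most $\exp(C\sum\|b_i\|^2/r^2)$ balls of radius $r$.

Finally, for a vector $v$ and a subspace $T$,

$$P\{|v\cdot(\xi-\mathrm M\xi)|>u\|v\|\}\le2e^{-u^2/2},\qquad P\{\|\Pi_T(\xi-\mathrm M\xi)\|>u\}\le5^{\dim T}e^{-u^2/8}.\tag{6}$$

The first bound is Hoeffding's inequality. The second follows from its one-sided form and a $1/2$-net of the unit sphere of $T$.

**4°. Proof of Theorem 4.** By enlarging $C$ we may assume that $k$ is large.

*Step 1. A scale for each coordinate.* Let $d\nu=e^{-\pi\theta^2}d\theta$, and let $\langle u\rangle$ be the distance from $u$ to the nearest integer. If $\xi_j'$ is an independent copy of $\xi_j$, then $P\{\xi_j\ne\xi_j'\}\ge1-\beta$. Hence

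$$|\mathrm Me^{\pi iu\xi_j}|^2=1-2\,\mathrm M\sin^2\frac{\pi u(\xi_j-\xi_j')}2\le e^{-2(1-\beta)\langle u\rangle^2}.$$

Since the Fourier transform of $\nu$ is $e^{-\pi u^2}$,

$$\frac{\beta^k}3\le\mathrm Me^{-\pi(w\cdot\xi)^2/4}\le\int\exp\Big(-(1-\beta)\sum_j\langle\theta w_j\rangle^2\Big)d\nu.$$

Define $K=O(k)$ by $e^{-(1-\beta)K}=\beta^k/6$. Then the set $\Theta=\{\theta:\sum_j\langle\theta w_j\rangle^2\le K\}$ has $\nu(\Theta)\ge\beta^k/6$. Let $s_j^2$ be the mean of $\langle\theta w_j\rangle^2$ under $\nu$ conditioned on $\Theta$, so that $\sum s_j^2\le K$.

Put $c_0=\frac12\int_1^\infty e^{-\pi u^2}du$ and $\eta=c_0/8$. Define $\sigma_j\ge1$ by

$$\sigma_j^{-2}=\min\{1,\ 2\pi s_j^2/\eta+1/n\}.$$

Then

$$\sum_j\sigma_j^{-2}=O(k),\qquad \pi\sigma_j^2s_j^2\le\eta/2+\pi s_j^2.\tag{7}$$

*Step 2. Selection of $O(k)$ coordinates.* Let $p_j(z)=e^{-\pi z^2/\sigma_j^2}/N_j$ be the discrete Gaussian distribution on $Z$. Its normalizing constant satisfies $\sigma_j\le N_j\le2\sigma_j$. By Poisson summation,

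$$f_j(u):=\sum_zp_j(z)\cos2\pi zu=\frac{\sum_ze^{-\pi\sigma_j^2(z-u)^2}}{\sum_ze^{-\pi\sigma_j^2z^2}}\ge e^{-\pi\sigma_j^2\langle u\rangle^2}.$$

For the last inequality, reduce to $|u|\le1/2$ and pair $z$ with $-z$.

For a set $J$ of indices put $I(J)=\int\prod_{j\in J}f_j(\theta w_j)\,d\nu$. Jensen's inequality on $\Theta$, together with (7), gives

$$I(J)\ge\tfrac16\beta^ke^{-\pi K-\eta|J|/2}.$$

Start with $J=\emptyset$, and adjoin an index $i$ as long as there is one with $I(J\cup\{i\})<(1-\eta)I(J)$. The final set satisfies $I(J)\le e^{-\eta|J|}$, and therefore

$$|J|=O(k),\qquad I(J)\ge e^{-O(k)}.\tag{8}$$

In $R^J\times R$ consider the vector $e=(0,1)$ and the lattice

$$L=\Big\{\Big((z_j/\sigma_j)_{j\in J},\ \sum_{j\in J}z_jw_j\Big):z\in Z^J\Big\}.$$

Note that $e\notin\operatorname{span}L$. Let $\nu_J$ be the probability measure proportional to $\prod_{j\in J}f_j(\theta w_j)\,d\nu$. Writing the Gaussian in the last coordinate as a Fourier integral, we obtain

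$$\rho(L)=I(J)\prod_{j\in J}N_j,\qquad \frac{\rho(L+\tau e)}{\rho(L)}=\int\cos2\pi\theta\tau\,d\nu_J.\tag{9}$$

We claim that

$$\rho(L+zw_ie)\ge\tfrac12\rho(L)\quad\text{for }i\notin J\text{ and integers }1\le z\le\sigma_i.\tag{10}$$

Put $a(z)=\int2\sin^2(\pi\theta zw_i)\,d\nu_J$. Since $i$ could not be adjoined, $\sum_yp_i(y)a(y)\le\eta$. Also $a(z)\le2a(y)+2a(y+z)$. Multiply this inequality by $p_i(y+z)$ and sum over $y\ge0$, using $p_i(y+z)\le p_i(y)$. The result is

$$a(z)\sum_{y\ge z}p_i(y)\le4\eta.$$

Comparison with an integral shows that the sum is at least $c_0$. Hence $a(z)\le1/2$, which is (10).

*Step 3. The dense part of $L$.* Take $t$ from (5) with $m=|J|+1$. Put $l=\ln k\ge5$ and $s=tl$. Choose a sublattice $L_0\subset L$, possibly zero, that minimizes $s^{-\operatorname{rank}L_0}\det L_0$. This is the usual construction behind the canonical filtration of a lattice; see ([13]). By minimality, $L_0=L\cap\operatorname{span}L_0$. Put

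$$V=L_0^\perp,\qquad L'=\Pi_VL,\qquad h=\Pi_Ve.$$

A sublattice of rank $r$ in $L'$ has determinant $\det L_1/\det L_0\ge s^r$, where $L_1$ is its preimage in $L$. A primitive sublattice $N$ of rank $r$ in $L_0^*$ has determinant $\det(L_0\cap N^\perp)/\det L_0\ge s^{-r}$. Thus (5) applies to $L'/s$ and to $sL_0^*$, and gives

$$\rho(L'/l)\le3/2,\qquad \rho(tsL_0^*)\le3/2.\tag{11}$$

Summing over the cosets of $L_0$ and using (4), we have for every $v$

$$\rho(L+v)\le\rho(L_0)\,\rho(L'+\Pi_Vv).\tag{12}$$

In particular, by (4) and (11),

$$\rho(L)\le\tfrac32\rho(L_0)\le\tfrac32\rho\big(L_0/(ts)\big)\le\tfrac94(ts)^m/\det L_0.$$

Since $ts=O(\ln^3k)$, it follows from (8) and (9) that

$$\Delta:=\det L_0\prod_{j\in J}\sigma_j\le(\ln k)^{O(k)}.\tag{13}$$

The first inequality in (11), together with (4), has three further consequences.

(i) Every nonzero vector of $L'$ has length greater than $3$, because $1+2e^{-9\pi/25}>3/2$.

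(ii) For every $v$ we have $\rho(L'+v)\le\frac32e^{-3\operatorname{dist}(v,L')^2}$, because $\pi\ge3+\pi/l^2$.

(iii) A ball of radius $r$ contains at most $\frac32e^{\pi r^2/l^2}$ points of $L'$.

*Step 4. All the vectors $w_ih$ are close to $L'$.* We show that for every $i$

$$w_ih=\gamma_i+b_i,\qquad \gamma_i\in L',\quad\|b_i\|\le2/\sigma_i.\tag{14}$$

For $i\in J$, the $i$-th generator of $L$ is at distance $1/\sigma_i$ from $w_ie$, and it suffices to project.

For $i\notin J$, inequalities (10), (12) and $\rho(L)\ge\rho(L_0)$ give $\rho(L'+zw_ih)\ge1/2$. By (ii), $\operatorname{dist}(zw_ih,L')\le1$ for all integers $1\le z\le\sigma_i$. Let $\gamma_i$ be a point of $L'$ nearest to $w_ih$, so that $\|b_i\|\le1$.

Suppose that $z\le\sigma_i$ and $\|(z-1)b_i\|\le1$. Then $zb_i$ has length at most $2$ and lies within distance $1$ of a point of $L'$. By (i) this point is zero, so $\|zb_i\|\le1$. Induction gives $\lfloor\sigma_i\rfloor\|b_i\|\le1$, which proves (14). By (7),

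$$\sum_i\|b_i\|^2=O(k).\tag{15}$$

*Step 5. The subspace, its height and its distance from $w$.* Put $U=V\cap e^\perp$, so that $V$ is the orthogonal sum of $U$ and $Rh$. For any sublattice $L_1\subset L$, the determinant of $L_1+Ze$ equals that of the projection of $L_1$ to $R^J$. This projection lies in $\prod_{j\in J}\sigma_j^{-1}Z$. By the Cauchy–Binet formula and $\sigma_j\ge1$, its determinant is at least $\prod_{j\in J}\sigma_j^{-1}$. Consequently

$$1\ge\|h\|=\frac{\det(L_0+Ze)}{\det L_0}\ge\frac1\Delta.$$

Moreover, $\Pi_UL$ is a lattice, since it is the projection of the lattice $L+Ze$ along the span of a sublattice. Each sublattice of $\Pi_UL$, with preimage $L_1$ in $L$, has determinant

$$\frac{\det(L_1+Ze)}{\det(L_0+Ze)}\ge\frac1\Delta.$$

Let $B$ be the matrix with columns $\Pi_Ub_i=-\Pi_U\gamma_i\in\Pi_UL$, and put $E=(\ker B)^\perp$. The map $B$ is injective on $E$ and carries $\Pi_EZ^n$ onto a sublattice of $\Pi_UL$. Its Jacobian on $E$ is the product of its nonzero singular values, which is at most $\exp\sum\|b_i\|^2=e^{O(k)}$. Hence $\Pi_EZ^n$ is a lattice of determinant at least $e^{-O(k)}/\Delta$. Its dual in $E$ is $E\cap Z^n$. Thus $E$ is rational and $H(E)\le e^{O(k)}\Delta$, as required.

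The vector $\zeta=((-\sigma_jw_j)_{j\in J},1)$ is orthogonal to $L$. Therefore $\zeta\in V$, $\zeta\perp L'$ and $\zeta\cdot h=1$. Taking the scalar product of (14) with $\zeta$ gives

$$w_i=\zeta\cdot b_i=\zeta\cdot\Pi_Ub_i+\frac{b_i\cdot h}{\|h\|^2}.$$

The first terms on the right form the vector $B^{\mathsf T}\zeta\in E$. By (15), the second terms form a vector of length $O(\sqrt k\,\Delta)$. This proves the bound on the distance.

*Step 6. The dimension.* Let $b$ be the matrix with columns $b_i$. Its rank is at most $m=O(k)$. Apply (6) to $T=(\ker b)^\perp$. For a suitable $u=O(\sqrt k)$, the inequalities

$$|w\cdot\xi|\le1,\qquad\|\Pi_T(\xi-\mathrm M\xi)\|\le u$$

hold together with probability at least $\beta^k/2$. On this event the point

$$\gamma(\xi):=\sum_i\xi_i\gamma_i=(w\cdot\xi)h-b\xi\in L'$$

lies within distance $1$ of a fixed translate of the ellipsoid $\{bv:\|v\|\le u\}$.

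By Sudakov's inequality and (15), this ellipsoid is covered by $e^{O(k/l)}$ balls of radius $u\sqrt l$. By (iii), a ball of radius $u\sqrt l+1$ contains at most $e^{O(k/l)}$ points of $L'$. So some value of $\gamma(\xi)$, and hence some value of $B\xi=-\Pi_U\gamma(\xi)$, has probability at least $\beta^ke^{-O(k/l)}$.

On the other hand, $B$ has $d=\dim E$ independent columns. Conditioning on the remaining coordinates, as in ([15]), shows that each value of $B\xi$ has probability at most $\beta^d$. Hence $d\le k+O(k/l)$. ∎

**5°.** Theorem 4 allows an arbitrary vector of multipliers to be replaced by a short one. The passage to a vertex below goes back to Muroga, Toda and Takasu ([16]). The use of anticoncentration to obtain small weights comes from ([7, 17]).

For $w,w',z\in R^n$ put

$$Q(z)=\begin{cases}\big(1-\operatorname{sign}(w\cdot z)\,w'\cdot z\big)_+,&w\cdot z\ne0,\\0,&w\cdot z=0.\end{cases}$$

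**Lemma.** *Consider a finite family of random vectors $\xi$, each with coordinates as in Theorem 4 and with $\|\mathrm M\xi\|\le\mu$. For every $w\in R^n$ and $k\ge3$ there is a vector $w'$ such that:*

*a) $\|w'\|\le(1+\mu)\Lambda(k)$;*

*b) each $w_i'$ is positive, negative or zero together with $w_i$;*

*c) $\mathrm MQ(\xi)\le2\beta^k$ for every $\xi$ in the family.*

**Proof.** We may assume that $k$ is large and $w\ne0$. Then $P\{w\cdot\xi\ne0\}\ge1-\beta\ge\beta^k$. There is a least $\tau>0$ such that $P\{0<|w\cdot\xi|\le\tau\}\ge\beta^k$ for some member of the family. The assertion does not change under positive scaling of $w$, so let $\tau=1$. Then

$$P\{0<|w\cdot\xi|<1\}<\beta^k\tag{16}$$

for every member, and Theorem 4 applies to one of them. Let $E$ be the resulting subspace, $d$ its dimension and $H$ its height. Put

$$\bar w=\Pi_Ew,\qquad r=w-\bar w,\qquad T=2(1+\mu)k\|r\|,$$

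$$\mathcal Z=\{z\in\{-1,0,1\}^n:|r\cdot z|\le T\}.$$

The set $\mathcal Z$ is symmetric and contains the coordinate vectors. Consider the polyhedron of vectors $u\in E$ satisfying, for $z\in\mathcal Z$,

$$u\cdot z=\bar w\cdot z\ \text{ if }|\bar w\cdot z|\le T+1,\qquad u\cdot z\ge T+1\ \text{ if }\bar w\cdot z>T+1.$$

It contains $\bar w$ and contains no line. Let $u$ be a vertex, and put $w'=u+r$. For $z\in\mathcal Z$, the numbers $w\cdot z$ and $w'\cdot z$ are equal, or are both at least $1$, or are both at most $-1$. This proves b).

To prove a), suppose that $u\ne0$. There are $z_1,\dots,z_d\in\mathcal Z$ with independent projections to $E$ and with $|u\cdot z_j|\le T+1$. Let the rows of a matrix $A$ form a basis of $E\cap Z^n$. Its maximal minors $A_I$ are integers with $\sum A_I^2=H^2$. For every $n\times d$ matrix $Y$ with entries in $[-1,1]$, the Cauchy–Binet formula and Hadamard's inequality give

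$$|\det AY|\le d^{d/2}\sum_I|A_I|\le d^{d/2}H^2.$$

Write $u/\|u\|=\sum c_j\Pi_Ez_j$, so that $Au/\|u\|=\sum c_jAz_j$. The determinant of $(Az_1,\dots,Az_d)$ is a nonzero integer. Cramer's rule therefore gives $|c_j|\le d^{d/2}H^2$, and

$$\|u\|=\sum c_j\,u\cdot z_j\le d(T+1)H^2d^{d/2}.$$

By Theorem 4, $d^{d/2}\le k^{k/2}e^{O(k)}$, while $H$ and $\|r\|$ are at most $(\ln k)^{O(k)}$. This proves a), which is immediate if $u=0$.

On $\mathcal Z$ the function $Q$ is at most the indicator of $\{0<|w\cdot z|<1\}$. By (6),

$$P\{\xi\notin\mathcal Z\}\le2e^{-(1+\mu)^2k^2/2}.$$

Also $\mathrm M(w'\cdot\xi)^2\le(1+\mu)^2\|w'\|^2$. From (16) and the Cauchy–Schwarz inequality,

$$\mathrm MQ(\xi)\le\beta^k+\sqrt2\,\big[1+(1+\mu)^2\Lambda(k)\big]e^{-(1+\mu)^2k^2/4}.$$

For large $k$ the last term is at most $\beta^k$, uniformly in $\mu$. ∎

**Proof of Theorem 1.** Choose an admissible rule $x'$ minimizing $P\{x'\ne x\}$. This is a feasible finite linear program in the conditional distributions of $x'$ given $(G_1,\dots,G_n,x)$. Its solutions are realized by rules because $P$ is nonatomic.

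By duality there is $w\ge0$ with two properties. First, $P\{x'\in G_i\}=\alpha_i$ whenever $w_i>0$. Second, $x'$ almost surely maximizes $w\cdot\varphi(a)-\mathbf 1\{a\ne x\}$ over $a\in X$. In particular,

$$w\cdot(\varphi(x')-\varphi(x))\ge1\quad\text{whenever }x'\ne x.$$

Apply the lemma to this $w$ and to the vectors $\varphi(a)-\varphi(b)$, one for each unordered pair of decisions. The function $Q$ is even and nonnegative, so almost surely

$$\mathbf 1\{x'\ne x\}\le w'\cdot(\varphi(x')-\varphi(x))+\sum_{\{a,b\}}Q(\varphi(a)-\varphi(b)).$$

By part b) of the lemma, the expectation of the first term on the right is

$$\sum_iw_i'\,(\alpha_i-P\{x\in G_i\})\le\|w'\|\,\delta(x).$$

The expectation of the sum is at most $q^2\beta^k$. This proves (2). ∎

**Proof of the corollaries.** The attainable vectors $(P\{x\in G_i\})_{i=0}^n$ form a polytope. By the minimax theorem, the maximum in Corollary 1 equals

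$$\min_x\big[P\{x\in G_0\}+(1+\mu)\Lambda(k)\delta(x)\big].$$

An optimal admissible rule shows that this is at most $S(\alpha)$, and (2) shows that it is at least $S(\alpha)-q^2\beta^k$. For Corollary 2, add to (1) the condition $P\{x\in X\setminus G_0\}\ge1-S(\alpha)$ and apply Theorem 1. ∎

**6°.** Let us return to threshold functions. Håstad ([8]), for powers of two, and Alon and Vu ([18]), for all $m$, constructed threshold functions of $m$ variables for which every integer representation has a coefficient of absolute value at least $m^{(1/2-o(1))m}$.

Treat the constant term as the coefficient of an additional variable, and change the signs of variables where necessary. For every $n\ge2$ we obtain a function $F_n(y)=\operatorname{sign}(w\cdot y)$, where $w\ge0$ is an integer vector and $w\cdot y\ne0$ on the cube, with the property

$$F_n(y)\,v\cdot y\ge1\ \text{ for all }y\quad\Longrightarrow\quad\|v\|\ge R_n,\qquad R_n=n^{(1/2-o(1))n}.\tag{17}$$

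Here $v$ may be real, since rounding the coordinates of $nv$ gives an integer representation.

**Proof of Theorem 2.** Put $\alpha_i=P\{F_n(y)=y_i\}$. For any rule, $P\{x=y_i\}=(1+\mathrm Mxy_i)/2$. An admissible rule $x'$ therefore satisfies $\mathrm M[x'\,w\cdot y]\ge\mathrm M|w\cdot y|$, and so equals $F_n(y)$ almost surely.

Let $c=\sum_yt(y)F_n(y)y$ be the point nearest to zero in the convex hull of the vectors $F_n(y)y$. Here $t\ge0$ and $\sum t(y)=1$, and we may take $t(-y)=t(y)$. Since $w\cdot c>0$, we have $c\ne0$. The vector $c/\|c\|^2$ satisfies the premise of (17), so $\|c\|\le1/R_n$.

Given $y$, let $x=-F_n(y)$ with probability $t(y)$, and $x=F_n(y)$ otherwise. Then

$$P\{x\ne F_n(y)\}=2^{-n},\qquad P\{x=y_i\}=\alpha_i-2^{-n}c_i.$$

Thus $\delta(x)\le2^{-n}/R_n$. For $G_0=\{F_n(y)\}$ we have $S(\alpha)=1$, while

$$\Psi(\lambda)\le P\{x\in G_0\}+\|\lambda\|\delta(x)\le1-2^{-n}+2^{-n}\|\lambda\|/R_n.$$

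This proves both assertions. ∎

**Proof of Theorem 3.** *The quantity $D$.* Represent $f$ by an affine function that does not vanish on the cube, and put $k=\log_2(8/\varepsilon)$. Apply the lemma to its coefficient vector and to a uniform $\xi\in\{-1,1\}^{n+1}$. Since $Q$ is even, we may condition on $\xi_0=1$. We obtain an affine function $\ell$, with coefficient vector of length at most $\Lambda(k)$, such that

$$\mathrm M(1-f\ell)_+\le2^{1-k}=\varepsilon/4.\tag{18}$$

For every $g$ with values in $[-1,1]$ we have $|f-g|=(f-g)f\le2$. Hence

$$\mathrm M|f-g|\le\mathrm M(f-g)\ell+2\,\mathrm M(1-f\ell)_+\le\Lambda(k)\|\chi(f)-\chi(g)\|+\varepsilon/2.$$

It follows that $D(\varepsilon)\ge\varepsilon/(2\Lambda(k))$.

Conversely, take $n=\lfloor\log_2(1/\varepsilon)\rfloor$ and $g=(1-2t)F_n$, with $t$ as in the preceding proof. Both $F_n$ and $g$ are odd, and

$$\mathrm M|F_n-g|=2^{1-n}\ge\varepsilon,\qquad\|\chi(F_n)-\chi(g)\|\le2^{1-n}/R_n.$$

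The two estimates give the stated formula for $D$.

*The upper bound for $W$.* By (18), $P\{f\ell\le1/2\}\le\varepsilon/2$. Put $N=4\sqrt{k(n+1)}$, and round the coefficients of $N\ell$ to integers. The vector of rounding errors has length at most $\frac12\sqrt{n+1}$. By (6), again conditioning on $\xi_0=1$, rounding changes the value of $N\ell$ by more than $N/2$ with probability at most $2e^{-8k}\le\varepsilon/2$. The rounded function therefore has the sign of $f$ with probability at least $1-\varepsilon$. Its coefficient vector has length $O(\sqrt{kn}\,\Lambda(k))$.

*The lower bound for $W$.* Now put $k=\log_2(1/\varepsilon)$ and $m=\lfloor k\rfloor-8$. Let $n'$ be the greatest odd number not exceeding $n-m-1$. Since $n\ge k$, we have $n'\ge n/k$. Write $F_m=\operatorname{sign}(w\cdot y)$ as above, and fix $y^*\in\{-1,1\}^m$. Consider the threshold function

$$f(y,s,z)=\operatorname{sign}\Big[(n'+1)\Big(w\cdot y-\frac{1-s}2\,w\cdot y^*\Big)+\sum_{i=1}^{n'}z_i\Big].$$

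It equals $F_m(y)$ when $s=1$, and equals the majority function of $z$ when $(y,s)=(y^*,-1)$.

Suppose that $\operatorname{sign}(a_0+a_1s+u\cdot y+v\cdot z)$ has integer coefficients and error at most $\varepsilon$. If one of the $n$ variables is unused by $f$, we first fix it at a value that does not increase the error. For each fixed $(y,s)$, the conditional error is at most $2^{m+1}\varepsilon\le2^{-7}$.

The correlation of the majority function with each $z_i$ is $\mathrm M|\sum z_j|/n'\ge1/\sqrt{3n'}$. When $v_i=0$, the approximating function has correlation zero with $z_i$. Bessel's inequality at $(y^*,-1)$ shows that at most $3n'\cdot4\cdot2^{-7}$ coordinates of $v$ vanish. Since $v$ is an integer vector, $\|v\|^2\ge n'/2$.

By the Paley–Zygmund inequality, each of the events $v\cdot z>\|v\|/2$ and $v\cdot z<-\|v\|/2$ has probability at least $3/32>2^{-7}$. The bound on the conditional error at $(y,1)$ therefore forces

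$$F_m(y)(a_0+a_1+u\cdot y)\ge\|v\|/2\quad\text{for all }y.$$

Averaging the inequalities for $y$ and $-y$ removes the constant term. By (17),

$$\max_i|u_i|\ge\frac{R_m\|v\|}{2\sqrt m}\ge\sqrt n\,k^{(1/2-o(1))k}.$$

This completes the proof. ∎

## References

1. A. D. Ioffe, D. B. Yudin, On some problems of nonlinear stochastic programming, *Doklady Akademii Nauk SSSR* (1969).
2. A. J. Hoffman, *Journal of Research of the National Bureau of Standards*, 49 (1952).
3. A. De, I. Diakonikolas, V. Feldman, R. A. Servedio, Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces, *Journal of the ACM*, 61, No. 2 (2014).
4. C. K. Chow, *Proceedings of the Symposium on Switching Circuit Theory and Logical Design* (1961).
5. P. W. Goldberg, *SIAM Journal on Discrete Mathematics*, 20 (2006).
6. R. O'Donnell, R. A. Servedio, *SIAM Journal on Computing*, 40 (2011).
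7. R. A. Servedio, *Computational Complexity*, 16 (2007).
8. J. Håstad, *SIAM Journal on Discrete Mathematics*, 7 (1994).
9. *Near-Optimal Robust Learning of Halfspaces over the Hypercube*, arXiv:2612.31815 (2026).
10. T. Tao, V. Vu, *Annals of Mathematics*, 169 (2009); *Random Structures and Algorithms*, 37 (2010).
11. H. Nguyen, V. Vu, *Advances in Mathematics*, 226 (2011).
12. G. Halász, *Periodica Mathematica Hungarica*, 8 (1977).
13. O. Regev, N. Stephens-Davidowitz, A reverse Minkowski theorem, *Annals of Mathematics*, 199 (2024).
14. R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.
15. A. M. Odlyzko, *Journal of Combinatorial Theory, Series A*, 47 (1988).
16. S. Muroga, I. Toda, S. Takasu, *Journal of the Franklin Institute*, 271 (1961).
17. I. Diakonikolas, R. A. Servedio, *Computational Complexity*, 22 (2013).
18. N. Alon, V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *Journal of Combinatorial Theory, Series A*, 79 (1997).
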